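# ZIPS: Zero-Bias Independent Parallel Sampling of Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to parallelize a discrete sampler is to let all variables read the current state and then move independently. The standard samplers of this kind are biased. Total variation guarantees for them allow about $\sqrt n$ of the $n$ variables to change per round, while exact parallel samplers rely on a schedule, auxiliary variables or an acceptance test. In this paper, we show that none of these devices is necessary. For every binary Markov random field of bounded order and width, at any temperature, we construct independent flip probabilities whose stationary distribution is exactly the target. They are bounded away from zero and one uniformly in $n$. The sampler, ZIPS for short, changes $\Theta(n)$ variables per round and mixes in $O(\log n)$ rounds under approximate tensorization of entropy. As a consequence, every finite-range binary lattice interaction has a probabilistic cellular automaton, with positive rates and exponentially decaying dependence, that preserves all of its Gibbs measures.

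## 1 Introduction

Sampling from a Markov random field is a basic step in inference and in training energy-based models. With $n$ binary variables, the target has the form

$$\pi(x)\propto e^{H(x)},\qquad H(x)=\sum_{S\subseteq[n]}\hat H(S)\,x_S,\qquad x\in\{-1,1\}^n, \tag{1}$$

where $x_S=\prod_{i\in S}x_i$. Gibbs sampling changes one variable at a time. Parallel hardware and populations of learning agents more naturally run a *product kernel*: given the state $x$, each variable $i$ flips independently with probability $p_i(x)$, so that

$$Q(x,y)=\prod_{i:\,y_i\ne x_i}p_i(x)\prod_{i:\,y_i=x_i}\bigl(1-p_i(x)\bigr). \tag{2}$$

Such chains are also called probabilistic cellular automata.

Choosing the $p_i$ raises two difficulties. First, detailed balance, the usual way to obtain a prescribed stationary distribution, is available to product kernels only for special targets [7, 12]. Second, if each variable keeps a rule designed for sequential use, simultaneous moves of interacting variables create bias. This bias is known to vanish in total variation, at high temperature, when $o(\sqrt n)$ variables flip per round [5].

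This leaves the inverse problem for probabilistic cellular automata (see [7] and the discussion in [5]): *is a given Gibbs distribution exactly stationary for some product kernel?* To exclude trivial answers, we require flip probabilities bounded away from zero and one, uniformly in $n$. To our knowledge, this was open even for the nearest-neighbor Ising model on the square lattice. Our contributions are as follows.

- We answer the question affirmatively for all binary fields of bounded order and width. No high-temperature condition or degree bound is needed (Theorem 1).
- We show that one round achieves the KL and $\chi^2$ contraction that approximate tensorization guarantees for $\Theta(n)$ sequential Gibbs updates (Theorem 2).
- We give efficiently computable local approximations with exponentially small error, and extend the exact construction to infinite lattices (Propositions 1 and 2).

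The exact rule may depend on distant variables, with exponentially decaying strength. We do not settle whether a rule of strictly finite range exists.

## 2 Related Work

### 2.1 Approximate Tensorization

Let $\mathcal D$ denote either the KL or the $\chi^2$ divergence, and let $\mu_{-i}$ be the marginal of $\mu$ without coordinate $i$.

**Definition 1.** The distribution $\pi$ satisfies *$C$-approximate tensorization* for $\mathcal D$ if, for every distribution $\mu$,

$$\mathcal D(\mu\|\pi)\le C\sum_{i=1}^n\bigl[\mathcal D(\mu\|\pi)-\mathcal D(\mu_{-i}\|\pi_{-i})\bigr].$$

For $\chi^2$, this says that random-scan Gibbs sampling has spectral gap at least $1/(Cn)$. For KL, it is approximate tensorization of entropy, which holds with constant $C$ for many bounded-degree models in the uniqueness regime [4].

### 2.2 Sampling with Simultaneous Updates

Dawson [7] and Kozlov and Vasilyev [12] study reversible synchronous dynamics. If a positive product kernel is reversible, then $\log(\pi(x)Q(x,y))$ is affine in $y$ and, by symmetry, in $x$. This forces $\pi(x)\propto e^{h\cdot x}\prod_i\cosh(h_i+(Jx)_i)$, so a general solution must be irreversible.

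Dai Pra, Scoppola and Scoppola [5] give the closest result, for pair interactions under a Dobrushin condition. Their sampler is approximate, and its guarantee needs $o(\sqrt n)$ flips per round. Zhang *et al.* [20] propose an unadjusted discrete Langevin sampler, which is biased at positive step size. De Sa *et al.* [8] and Daskalakis *et al.* [6] bound the bias of lock-free Gibbs sampling for restricted classes of statistics, but do not remove it.

Other parallel samplers use more than one application of a fixed kernel (2) allows. Gonzalez *et al.* [10] schedule color classes, Martens and Sutskever [15] add auxiliary variables, Feng *et al.* [9] exchange priorities or proposals, and Lee [13] uses rejection sampling on blocks.

Our proofs borrow several ideas:

- Modifying a drift to remove stationary bias up to a finite order is known for diffusions [1].
- Building a map by a flow follows Moser [16]. Guionnet and Shlyakhtenko [11] solve a transport problem in weighted $\ell_1$ norms.
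- Shrinking a radius of analyticity is the Cauchy–Kowalevski technique [17].
- Lemma 5 is a version of Lee's contraction theorem [13].
- Our truncation follows Barvinok [3] and Patel and Regts [18].

## 3 ZIPS Algorithm

Let $x^i$ be $x$ with coordinate $i$ flipped. We start from the locally balanced rates [19] and their drifts,

$$c_i(x)=\sqrt{\pi(x^i)/\pi(x)},\qquad b_i(x)=-2x_ic_i(x).$$

Variable $i$ has a step size $\varepsilon_i$. The uncorrected rule would be $p_i=\varepsilon_ic_i$.

Identify each function on the cube with its multilinear polynomial. For functions $u=(u_1,\dots,u_n)$ on the cube, define the linear operator

$$(Qf)(x)=f\bigl(x+u(x)\bigr).$$

If every $p_i=-x_iu_i/2$ takes values in $[0,1]$, this is the kernel (2).

We grow $u$ from zero. The drift ought to be evaluated at the new state $Y$, but only the old state $X\sim\pi$ is visible. We therefore use a function $v_i(X)$ whose conditional mean given $Y$ is $b_i(Y)$. Formally, for $t\in[0,1]$,

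$$\dot u_i=\varepsilon_iv_i,\quad u_i(0)=0,\qquad\text{where }\ \mathbb E_\pi[v_i\,Qf]=\mathbb E_\pi[Q(b_if)]\ \text{ for all }f. \tag{3}$$

The last condition determines $v_i$ uniquely when $Q$ is invertible. Thus (3) is a finite-dimensional differential equation with a rational right-hand side.

**Algorithm 1: ZIPS**

1. **Input:** $H$, step sizes $\varepsilon_i$, an initial state $X^0$, and the number of rounds $N$.
2. Let $p_i=-x_iu_i/2$, where $u$ is the solution of (3) at time $1$.
3. For $\ell=0,\dots,N-1$, obtain $X^{\ell+1}$ by flipping each coordinate $i$ of $X^\ell$ independently with probability $p_i(X^\ell)$.
4. **Output:** $X^N$.

For a common step size $\varepsilon$, the rule begins

$$p_i(x)=\varepsilon c_i(x)+\frac{\varepsilon^2}{2}\Bigl[1+c_i(x)^2-\sum_{j\ne i}c_j(x)\bigl(c_i(x^j)-c_i(x)\bigr)\Bigr]+O(\varepsilon^3).$$

The main obstacle is that (3) inverts a Markov operator, and the inverse can have norm exponential in $n$. We obtain dimension-free bounds by estimating only the conjugates of single-coordinate operators, which satisfy a closed system of identities.

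## 4 Theoretical Analysis

This section gives the exactness, convergence and computation guarantees. Proofs are in the appendices.

### 4.1 Exactness Guarantee

**Assumption 1 (Bounded local interaction).** For every $i$, $\ \sum_{S\ni i}4^{|S|}|\hat H(S)|\le L$.

A field of order $s$ and width $w=\max_i\sum_{S\ni i}|\hat H(S)|$ satisfies this with $L=4^sw$. The value of $L$ is arbitrary. Throughout, $K$ denotes a constant that depends only on $L$ and may change between occurrences.

**Theorem 1 (Exactness).** *There is $\varepsilon_0=e^{-O(1+L)}$ such that the following holds for every $n$, under Assumption 1. For all $\varepsilon_1,\dots,\varepsilon_n\in(0,\varepsilon_0]$, equation (3) has a solution on $[0,1]$, and the resulting kernel satisfies*

$$\pi Q=\pi .$$

*Moreover, for all $i$ and $x$, we have $p_i(x)\le1/2$ and*

$$\left|\frac{p_i(x)}{\varepsilon_ic_i(x)}-1\right|\le K\max_j\varepsilon_j\le\frac12 .$$

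Since $e^{-L}\le c_i\le e^L$, all entries of $Q$ are positive, and $\pi$ is its unique stationary distribution. With $\varepsilon_i=\varepsilon_0$, the expected number of flips per round is $\Theta_L(n)$, the largest possible order.

**Remark 1.** The step size must depend on both the strength and the order of the interactions. Let $H=\beta x_S$ with $\beta>0$. If a product kernel preserves $\pi$ and has all flip probabilities in $[\delta,1-\delta]$, then $\tanh\beta=\mathbb E_\pi[Qx_S]\le(1-2\delta)^{|S|}$. Hence $\delta\le\log(\coth\beta)/(2|S|)$, which is exponentially small for large $\beta$.

### 4.2 Convergence Guarantee

**Theorem 2 (Convergence).** *In the setting of Theorem 1, suppose that $\pi$ satisfies $C$-approximate tensorization for $\mathcal D\in\{\mathrm{KL},\chi^2\}$. There is $\kappa>0$, depending only on $L$, such that for every $\mu$,*

$$\mathcal D(\mu Q\|\pi)\le e^{-\kappa\varepsilon_{\min}/C}\,\mathcal D(\mu\|\pi),\qquad\varepsilon_{\min}=\min_i\varepsilon_i .$$

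Assumption 1 gives $\mathrm{KL}(\mu\|\pi)\le(1+2L)n$ for every $\mu$. In the KL case with $\varepsilon_i=\varepsilon_0$, ZIPS therefore reaches total variation error $\delta$ from any start in $O_L(C\log(n/\delta))$ rounds. The corresponding bound for sequential Gibbs sampling is $O_L(Cn\log(n/\delta))$ updates.

### 4.3 Computation Guarantee

The *interaction graph* joins $i$ and $j$ if some $S$ with $\hat H(S)\ne0$ contains both. Let $d\ge2$ bound its degree. Take a common step size $\varepsilon\le\varepsilon_0/2$. Let $p_i^{[k]}$ be the degree-$k$ Taylor polynomial of $p_i$ in $\varepsilon$, clipped to $[0,1]$.

**Proposition 1.** *Under Assumption 1, $p_i^{[k]}(x)$ depends only on variables within distance $k$ of $i$. It can be computed with $d^{O(k)}$ arithmetic operations and evaluations of the $c_j$, and*

$$|p_i^{[k]}(x)-p_i(x)|\le K\varepsilon(\varepsilon/\varepsilon_0)^k .$$

*If $\pi$ also satisfies $C$-approximate tensorization for KL, then $N$ rounds of the truncated rule, from any start, have total variation error at most*

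$$K\sqrt n\,\Bigl[e^{-\kappa\varepsilon N/(2C)}+\sqrt{\varepsilon N}\,(\varepsilon/\varepsilon_0)^k\Bigr].$$

Suppose that $L$ and $C$ are constants. A fixed $k$ has polynomial cost on every graph and permits $n^{1-1/(2k)}$ flips per round, up to logarithmic factors. If $d$ is also constant, then for any fixed $a>0$ a small enough constant $\varepsilon$ gives error $\delta$ in $O(\log(n/\delta))$ rounds, at cost $O((n/\delta)^a)$ per variable per round.

## 5 Case Studies

**Case I: Infinite lattices.** The step size does not depend on the volume, so we can pass to the limit.

**Proposition 2.** *For every translation-invariant finite-range interaction on $\{-1,1\}^{\mathbb Z^\nu}$, there is a translation-invariant product kernel that preserves every Gibbs measure of the interaction. Its flip probabilities lie in $[\delta,1/2]$ for some $\delta>0$. Changing the spins at interaction distance greater than $k$ from $i$ changes $p_i$ by at most $K2^{-k}$.*

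This includes the square-lattice Ising model at and below its critical temperature.

**Case II: Potential games.** Consider a binary-action game with potential $\Phi$, and put $H=\beta\Phi$. Log-linear learning with one reviser at a time has stationary law $\pi$. Simultaneous revisions can change even the states selected as $\beta\to\infty$ [2]. Sufficiently rare revisions restore the selection of potential maximizers [14].

Suppose that player $i$ may revise with probability $a_i>0$, independently in each round. Set $\varepsilon_i=\min\{\varepsilon_0,a_ie^{-L}/2\}$, so that $p_i\le a_i$, and let a revising player switch with probability $p_i/a_i$. By Theorem 1, the stationary law is exactly $\pi$, at every finite $\beta$. Unlike log-linear learning, this rule uses knowledge of other players' payoffs and step sizes.

## 6 Conclusion

Independent simultaneous updates need not be biased. Every binary field with bounded local interaction is exactly stationary for a product kernel that moves a constant fraction of the variables and retains the convergence guarantees of approximate tensorization. Strictly finite-range rules, general alphabets and interactions bounded only in operator norm remain open.

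## Broader Impact Statement

This work is theoretical. It may inform the design of parallel sampling hardware and multi-agent learning rules. The constants are not optimized, and we make no empirical claims.

## A Proof of Theorem 1

**Notation.** Functions may be complex-valued. Let $F_jf(x)=f(x^j)$, let $\partial_j$ be the partial derivative of a multilinear polynomial, and put

$$\Delta_j=F_j-I=-2x_j\partial_j .$$

Inside an operator product, a function acts by multiplication. Adjoints are taken with respect to the *bilinear* form $\mathbb E_\pi[fg]$, so multiplication operators are self-adjoint. A set subscript denotes a product, as in $\partial_S=\prod_{j\in S}\partial_j$.

For $r\ge1$, define

$$\|f\|_r=\sum_S|\hat f(S)|\,r^{|S|},$$

and use the same symbol for the induced operator norm. This norm is submultiplicative, dominates the supremum norm, and increases with $r$. Each $F_j$ is an isometry, and $\|\Delta_jf\|_r=2\sum_{S\ni j}|\hat f(S)|r^{|S|}$.

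The main estimate is the following lemma, proved in Appendix B.

**Lemma 1.** *There is $\varepsilon_0=e^{-O(1+L)}$ such that (3) has a solution on $[0,1]$ for all complex step sizes with $\bar\varepsilon:=\max_i|\varepsilon_i|\le\varepsilon_0$. The functions $q_i=-\frac{x_i}{2}\int_0^1v_i\,dt$, for which $p_i=\varepsilon_iq_i$, satisfy*

$$\max_i\|q_i-c_i\|_{3/2}\le K\bar\varepsilon,\qquad\max_j\sum_i\|\Delta_jq_i\|_{3/2}\le K,$$

*with $K=e^{O(1+L)}$.*

*Proof of Theorem 1.* For real step sizes the solution is real. The bounds on $p_i$ follow from Lemma 1 and $e^{-L}\le c_i\le e^L$, after decreasing $\varepsilon_0$.

For invariance, the chain rule gives $\dot Qf=\sum_i\dot u_i\,Q\partial_if$. Since $b_i\partial_i=c_i\Delta_i$, equation (3) yields

$$\frac{d}{dt}\mathbb E_\pi[Qf]=\sum_i\varepsilon_i\,\mathbb E_\pi[Q(b_i\partial_if)]=\mathbb E_\pi[Q\mathcal Lf],\qquad\mathcal L=\sum_i\varepsilon_ic_i\Delta_i .$$

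Thus $\pi Q(t)=\pi e^{t\mathcal L}$. The quantity $\pi(x)c_i(x)=\sqrt{\pi(x)\pi(x^i)}$ is unchanged by flipping $i$, so $\pi\mathcal L=0$. Hence $\pi Q(t)=\pi$. ∎

## B Proof of Lemma 1

For an operator $B$, put $\delta_jB=F_jBF_j-B$. If $B$ is multiplication by $f$, then $\delta_jB$ is multiplication by $\Delta_jf$. Also $\Delta_j(B1)=(\delta_jB)1$. The identity $\delta_j(AB)=(\delta_jA)F_jBF_j+A\,\delta_jB$ gives

$$\|\delta_j(AB)\|\le\|\delta_jA\|\,\|B\|+\|A\|\,\|\delta_jB\|. \tag{4}$$

Applying (4) to power series, we obtain

$$\|\Delta_je^f\|\le e^{\|f\|}\|\Delta_jf\|,\qquad\|\Delta_j\log(1+w)\|\le2\|\Delta_jw\|\ \text{ if }\|w\|\le\tfrac12. \tag{5}$$

We need two more lemmas. The first pays for a sum over coordinates by shrinking the radius.

**Lemma 2.** *Let $\lambda>0$, let $r(t)=r(0)e^{-\lambda t}\ge1$ on $[0,\theta]$, and let $f_t$ be continuously differentiable in $t$. Then*

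$$\|f_\theta\|_{r(\theta)}+\frac\lambda2\int_0^\theta\sum_k\|\Delta_kf_t\|_{r(t)}\,dt\le\|f_0\|_{r(0)}+\int_0^\theta\|\dot f_t\|_{r(t)}\,dt .$$

*Proof.* For almost every $t$, the derivative of $|\hat f_t(S)|r^{|S|}$ is at most $|\frac{d}{dt}\hat f_t(S)|r^{|S|}-\lambda|S||\hat f_t(S)|r^{|S|}$. Sum over $S$, integrate, and use $\sum_k\|\Delta_kf\|_r=2\sum_S|S||\hat f(S)|r^{|S|}$. ∎

The second gives identities in which $Q^{-1}$ no longer appears explicitly. For invertible $Q$, define

$$G_k=(Q\partial_kQ^{-1})^*,\qquad Z_k=(Qx_kQ^{-1})^*.$$

The $G_k$ commute with one another, and so do the $Z_k$.

**Lemma 3.** *Write $(\Delta_ku)_S=\prod_{l\in S}\Delta_ku_l$. Then*

$$v_i=\sum_S\hat b_i(S)\,Z_S1, \tag{6}$$

$$Z_k=x_k+u_k-G_k\,(2x_k+u_k)u_k, \tag{7}$$

$$G_k=\partial_k^*+\sum_{S\ne\emptyset}G_S\Bigl(\frac{x_k}2-G_k\Bigr)(\Delta_ku)_S, \tag{8}$$

*where (7) and (8) are operator identities and $\partial_k^*=\frac{x_k}2\bigl(I+e^{\Delta_kH}F_k\bigr)$.*

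*Proof.* Condition (3) says $v_i=(Qb_iQ^{-1})^*1$. Expanding $b_i$ into monomials gives (6).

Put $m=x+u$ and $D_k=Q\partial_kQ^{-1}$. Write $f=f_0+x_kf_1$, with $f_0,f_1$ free of $x_k$. On the cube $x_kf=x_kf_0+f_1$, so

$$Q(x_kf)=m_kQf+(1-m_k^2)Q\partial_kf .$$

Thus $Qx_kQ^{-1}=m_k+(1-m_k^2)D_k$. Since $1-m_k^2=-(2x_k+u_k)u_k$, taking adjoints gives (7).

Next, $m(x^k)=m(x)+\Delta_ku(x)-2x_ke_k$, where $e_k$ is the $k$-th basis vector. Taylor's formula for a multilinear polynomial at $m(x)$ gives

$$F_kQ=\sum_S(\Delta_ku)_S\bigl(Q\partial_S-2x_kQ\partial_k\partial_S\bigr).$$

Multiply by $Q^{-1}$ on the right, substitute $F_k=I-2x_k\partial_k$, and separate the term $S=\emptyset$. Multiplying by $x_k/2$ on the left, we get

$$D_k=\partial_k+\sum_{S\ne\emptyset}(\Delta_ku)_S\Bigl(\frac{x_k}2-D_k\Bigr)D_S .$$

Its adjoint is (8). The formula for $\partial_k^*$ follows from $\partial_k=\frac{x_k}2(I-F_k)$ and $F_k^*=e^{\Delta_kH}F_k$. ∎

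*Proof of Lemma 1.* For a nonnegative $n\times n$ matrix $\mathsf A$, let $|\mathsf A|$ be the largest of its row sums and column sums. This norm is monotone in the entries, submultiplicative, and invariant under transposition.

**Bounds on the data.** Define

$$\mathsf M_{jk}=\mathbf 1_{j=k}+\|\Delta_j\Delta_kH\|_3,\qquad\mathsf W_{ki}=\|\Delta_kb_i\|_3 .$$

Assumption 1 gives $\|\Delta_kH\|_3\le2L$. Since $4s3^s\le6\cdot4^s$ for all integers $s\ge0$, it also gives $|\mathsf M|\le1+6L$. Using $b_i=-2x_ie^{\Delta_iH/2}$, (4), (5) and $\delta_jF_k=0$, we get for $1\le r\le2$

$$\|b_i\|_3\le K,\quad|\mathsf W|\le K,\quad\|\partial_k^*\|_r\le g:=1+e^{2L},\quad\|\delta_j\partial_k^*\|_r\le K\mathsf M_{jk}. \tag{9}$$

**Continuity argument.** From now on, a quantity at time $t$ is measured at radius $r(t)=2(3/4)^t\in[3/2,2]$. Suppose the solution exists on $[0,\theta]$, with $\theta\le1$, and define

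$$\mathsf A_{jl}=\int_0^\theta\|\Delta_j\dot u_l\|\,dt,\qquad\mathsf B_{jk}=\int_0^\theta\sum_l\|\Delta_j\Delta_ku_l\|\,dt,$$

$$\mathsf G_{jk}=\int_0^\theta\|\delta_jG_k\|\,dt,\qquad\mathsf Z_{jk}=\int_0^\theta\|\delta_jZ_k\|\,dt .$$

Apply Lemma 2 to each $\Delta_ju_l$, with $\lambda=\log(4/3)$. Since $\mathsf B$ is symmetric and $2/\lambda<7$,

$$\|\Delta_ju_l(t)\|\le\mathsf A_{jl}\ \text{ for }t\le\theta,\qquad|\mathsf B|\le7|\mathsf A|. \tag{10}$$

Let $\eta\le1/(2g)$ be a constant to be chosen. Assume that

$$\|G_k(t)\|\le2g\ \text{ and }\ \|Z_k(t)\|\le3\ \text{ for all }k\text{ and }t\le\theta,\qquad|\mathsf A|\le\eta. \tag{11}$$

These inequalities are strict at $\theta=0$. We show that (11) implies its own strict version. The constants $K$ below do not depend on $\eta$.

*Step 1: the size of $Z_k$.* By (6), $\|v_i\|\le\|b_i\|_3\le K$. Hence $\|u_i\|\le K\bar\varepsilon$, which is at most $1$ for small $\varepsilon_0$. Then (7) gives

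$$\|Z_k-x_k\|\le K\bar\varepsilon. \tag{12}$$

So $\|Z_k\|\le2+K\bar\varepsilon<3$ for small $\varepsilon_0$.

*Step 2: the size of $G_k$.* By (10) and (11),

$$\sum_{S\ne\emptyset}\prod_{l\in S}\bigl(2g\|\Delta_ku_l\|\bigr)\le e^{2g\eta}-1\le4g\eta. \tag{13}$$

Thus (8) gives $\|G_k\|\le g+(1+2g)4g\eta<2g$ for small $\eta$.

*Step 3: the differences of $G_k$.* Apply $\delta_j$ to (8) and use (4). In each summand, $\delta_j$ falls on one factor $G_l$, on the middle factor, or on one factor $\Delta_ku_l$. Summing the remaining factors by (13), we obtain

$$\|\delta_jG_k\|\le K\Bigl(\mathsf M_{jk}+\sum_l\|\delta_jG_l\|\,\mathsf A_{kl}+\eta\|\delta_jG_k\|+\sum_l\|\Delta_j\Delta_ku_l\|\Bigr).$$

Integration gives the entrywise inequality $\mathsf G\le K(\mathsf M+\mathsf G\mathsf A^{\top}+\eta\mathsf G+\mathsf B)$. By (10), $|\mathsf G|\le K+K\eta|\mathsf G|$. Fix $\eta$ small enough for Step 2 and so that $K\eta\le1/2$ here. Then $|\mathsf G|\le K$.

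*Step 4: the differences of $v_i$.* Applying (4) to (7) gives $\mathsf Z\le K(I+\mathsf A+\mathsf G)$, so $|\mathsf Z|\le K$. Applying (4) to (6) gives

$$\|\Delta_jv_i\|\le\sum_k\|\delta_jZ_k\|\sum_{S\ni k}|\hat b_i(S)|\,3^{|S|-1}\le\sum_k\|\delta_jZ_k\|\,\mathsf W_{ki}.$$

Therefore

$$\int_0^\theta\|\Delta_jv_i\|\,dt\le(\mathsf Z\mathsf W)_{ji},\qquad|\mathsf Z\mathsf W|\le K. \tag{14}$$

It follows that $|\mathsf A|\le K\bar\varepsilon<\eta$ for small $\varepsilon_0$.

All quantities in (11) are continuous in time. Hence (11) holds for as long as the solution exists within $[0,1]$.

**Existence up to time 1.** We have $\dot Q=(\sum_i\dot u_iG_i^*)Q$, and so

$$\frac{d}{dt}Q^{-1}=-Q^{-1}\sum_i\dot u_iG_i^* .$$

For fixed $n$ and $\pi$, the coefficients are bounded by (11) and Step 1. Grönwall's inequality bounds $Q^{-1}$. This bound depends on $n$, but it serves only to show that $u$ stays in a compact subset of the domain of (3). The solution therefore extends to time $1$.

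**The final bounds.** Telescoping the products in (6) and using (9) and (12),

$$\|v_i-b_i\|\le K\bar\varepsilon\sum_S|\hat b_i(S)|\,|S|\,3^{|S|-1}\le K\bar\varepsilon .$$

Since $c_i=-x_ib_i/2$, integration gives the first bound of the lemma. The second follows from (14), (4) and $\|v_i\|\le K$. All constants used, including $1/\eta$ and $1/\varepsilon_0$, can be taken polynomial in $e^L$. ∎

## C Proof of Theorem 2

Let $T_s=\exp(s\sum_k\Delta_k)$. This Markov kernel keeps each coordinate independently with probability $e^{-2s}$ and otherwise replaces it by a uniform sign. We show that $Q$ factors through $T_s$, and that $T_s$ contracts divergences.

**Lemma 4.** *There is $\kappa>0$, depending only on $L$, such that $Q=T_sR$ for $s=\kappa\varepsilon_{\min}/2$ and some Markov kernel $R$.*

*Proof.* The rows of $R=T_s^{-1}Q$ sum to one, so only positivity needs proof. Fix $y$ and let $f_s=T_s^{-1}Q(\cdot,y)$. Put $\iota_l=(1-x_ly_l)/2$. For as long as $f_s>0$, write

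$$f_s=e^{V_s}\prod_l\varepsilon_l^{\iota_l},\qquad\psi_j=\Delta_jV_s .$$

**Initial bound.** By (2),

$$V_0=\sum_l\bigl[\iota_l\log q_l+(1-\iota_l)\log(1-p_l)\bigr].$$

Write $\log q_l=\Delta_lH/2+\log(1+w_l)$, with $w_l=q_le^{-\Delta_lH/2}-1$. We may assume that $\varepsilon_0=e^{-O(1+L)}$ was chosen small enough that Lemma 1 gives $\|w_l\|_{3/2},\|p_l\|_{3/2}\le1/2$. Lemma 1, (4), (5) and the bound on $\mathsf M$ then give

$$\sum_l\bigl(\|\Delta_j\log q_l\|_{3/2}+\|\Delta_j\log(1-p_l)\|_{3/2}\bigr)\le K .$$

Each of these logarithms has norm at most $K$, and $\Delta_j\iota_l=0$ for $l\ne j$. Hence $\|\psi_j(0)\|_{3/2}\le K_0$ for all $j$, with $K_0$ depending only on $L$.

**Evolution.** From $\dot f_s=-\sum_k\Delta_kf_s$ we get

$$\dot V_s=n-\sum_k\varepsilon_k^{\,x_ky_k}e^{\psi_k}. \tag{15}$$

Set $K_1=6e^{K_0+1}$ and $\lambda=16K_1(K_0+1)/\varepsilon_{\min}$. Use the radius $r(s)=\frac32e^{-\lambda s}$, which is at least $1$ for $s\le1/(3\lambda)$.

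Suppose that $\max_k\|\psi_k\|\le K_0+1$ up to a time $\theta\le1/(3\lambda)$. The function $\varepsilon_k^{x_ky_k}$ depends only on $x_k$ and has norm at most $3/\varepsilon_{\min}$. Also $\Delta_j\psi_k=\Delta_k\psi_j$. Applying $\Delta_j$ to (15) and using (4) and (5), we obtain

$$\|\dot\psi_j\|\le\frac{K_1}{\varepsilon_{\min}}\Bigl(1+\sum_k\|\Delta_k\psi_j\|\Bigr).$$

Let $J_j=\int_0^\theta\|\dot\psi_j\|\,ds$. By Lemma 2,

$$J_j\le\frac{K_1}{\varepsilon_{\min}}\Bigl(\theta+\frac2\lambda(K_0+J_j)\Bigr)\le\frac18+\frac{J_j}8 .$$

Thus $J_j\le1/7$, and Lemma 2 gives $\|\psi_j\|\le K_0+1/7$.

By continuity, this bound persists while $f_s>0$ and $s\le1/(3\lambda)$. By (15), $V_s$ is then bounded, so $f_s$ cannot reach zero on this interval. The length $1/(3\lambda)$ does not depend on $y$, and it equals $\kappa\varepsilon_{\min}/2$ for $\kappa=1/(24K_1(K_0+1))$. ∎

**Lemma 5.** *Under $C$-approximate tensorization, $\mathcal D(\mu T_s\|\pi T_s)\le e^{-2s/C}\mathcal D(\mu\|\pi)$.*

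*Proof.* Let $\varphi(z)=z\log z$ for KL and $\varphi(z)=(z-1)^2$ for $\chi^2$. For $A\subseteq[n]$, put

$$h_A=\mathbb E_\pi[\mu/\pi\mid(x_i)_{i\in A}],\qquad E(A)=\mathbb E_\pi\varphi(h_A).$$

Then $E(A)$ is the divergence between the marginals of $\mu$ and $\pi$ on $A$.

Apply Definition 1 to the distribution $h_A\pi$. The terms with $i\notin A$ vanish. For $i\in A$, Jensen's inequality gives $\mathbb E_\pi\varphi(\mathbb E_\pi[h_A\mid x_{-i}])\ge E(A\setminus\{i\})$. Hence

$$E(A)\le C\sum_{i\in A}\bigl[E(A)-E(A\setminus\{i\})\bigr].$$

Start from $A_0=[n]$ and delete each element independently at rate $2$. The last inequality gives $\frac{d}{ds}\mathbb E\,E(A_s)\le-\frac2C\,\mathbb E\,E(A_s)$.

The output of $T_s$ can be generated from $A_s$ and the coordinates in $A_s$. By data processing,

$$\mathcal D(\mu T_s\|\pi T_s)\le\mathbb E\,E(A_s)\le e^{-2s/C}\mathcal D(\mu\|\pi).\qquad∎$$

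*Proof of Theorem 2.* Take $s$ and $R$ from Lemma 4. By Theorem 1, data processing and Lemma 5,

$$\mathcal D(\mu Q\|\pi)=\mathcal D(\mu T_sR\,\|\,\pi T_sR)\le e^{-\kappa\varepsilon_{\min}/C}\mathcal D(\mu\|\pi).\qquad∎$$

## D Proofs of Propositions 1 and 2

The right-hand side of (3) is holomorphic in $u$ and in the step sizes. By Lemma 1, $p_i(x)$ is therefore holomorphic on a neighborhood of the polydisc $\max_j|\varepsilon_j|\le\varepsilon_0$, and $|p_i(x)|\le K|\varepsilon_i|$ on that polydisc.

**Lemma 6.** *Consider a monomial $\prod_j\varepsilon_j^{\alpha_j}$ with support $U=\{j:\alpha_j>0\}$. Its coefficient in $p_i(x)$ is zero unless $U$ is connected and contains $i$. The coefficient depends only on the terms of $H$ that meet $U$, and on the variables in $U$ and their neighbors.*

*Proof.* Setting $\varepsilon_j=0$ outside $U$ does not change this coefficient. Then $u_j=0$ outside $U$, which handles the case $i\notin U$.

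The operator $Q$ is now block diagonal, with one block for each assignment outside $U$. In each block, (3) is the same equation for the conditional law of $\pi$ on $U$. That law and the $b_j$ with $j\in U$ involve only the terms of $H$ that meet $U$. This proves the claim about dependence.

Finally, suppose that $U$ splits into nonempty sets $U_1\ni i$ and $U_2$ with no edge between them. In each block the conditional law is a product, and $b_j$ for $j\in U_1$ does not depend on the variables in $U_2$. Let $Q_1,Q_2$ solve (3) for the two factors. For $j\in U_1$,

$$(Q_1\otimes Q_2)\,b_j\,(Q_1\otimes Q_2)^{-1}=(Q_1b_jQ_1^{-1})\otimes I,$$

and likewise for $j\in U_2$. So $Q_1\otimes Q_2$ solves (3). By uniqueness, $p_i$ does not depend on the step sizes in $U_2$, and the coefficient vanishes. ∎

*Proof of Proposition 1.* For a common step size, write $p_i(x)=\sum_{\ell\ge1}a_{i,\ell}(x)\varepsilon^\ell$. Cauchy's estimate gives

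$$|a_{i,\ell}(x)|\le K\varepsilon_0^{1-\ell}. \tag{16}$$

Summing over $\ell>k$ proves the approximation bound, and clipping can only reduce the error. A monomial of degree at most $k$ has support of size at most $k$, so Lemma 6 proves locality.

For the cost, let $P_i(A)$ be the degree-$k$ Taylor polynomial of $p_i(x)$ when the step sizes are $\varepsilon$ on $A$ and zero elsewhere. By Lemma 6 and inclusion–exclusion, the polynomial we need is

$$\sum_{\substack{U\ni i\text{ connected}\\|U|\le k}}\ \sum_{A\subseteq U}(-1)^{|U\setminus A|}P_i(A).$$

Each such $U$ is the vertex set of a walk of length $2(|U|-1)$ from $i$, so there are at most $d^{2k}$ of them. To find $P_i(A)$, fix the variables outside $A$. The conditional weights are, up to normalization, products of values $c_j^2$. Then solve (3) as a power series through order $k$, using matrices of size at most $2^k$. This takes $2^{O(k)}$ operations, so the total is $d^{O(k)}$.

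For the sampling error, Theorem 1 gives $p_i(1-p_i)\ge\varepsilon/K$. Hence

$$\mathrm{KL}\bigl(\mathrm{Ber}(p_i^{[k]})\,\|\,\mathrm{Ber}(p_i)\bigr)\le\frac{(p_i^{[k]}-p_i)^2}{p_i(1-p_i)}\le K\varepsilon(\varepsilon/\varepsilon_0)^{2k}.$$

By the chain rule, the KL divergence between the truncated and exact $N$-round trajectories is at most $KnN\varepsilon(\varepsilon/\varepsilon_0)^{2k}$. Pinsker's inequality, Theorem 2 and the triangle inequality finish the proof. ∎

*Proof of Proposition 2.* For a finite $A\subset\mathbb Z^\nu$, let $H_A$ be the sum of the interaction terms that meet $A$, viewed as a function of $A$ and its neighbors. All $H_A$ satisfy Assumption 1 with the same $L$. Use step size $\varepsilon_0/2$ on $A$ and zero elsewhere, and call the resulting kernel $Q^A$. Lemma 1 and the proof of Theorem 1 allow zero step sizes.

The kernel $Q^A$ fixes the spins outside $A$ and preserves the conditional Gibbs law on $A$ for every boundary condition. By the definition of a Gibbs measure, it preserves every Gibbs measure $\mu$ of the interaction.

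By Lemma 6, the coefficient $a_{i,\ell}$ is the same for all $A$ that contain the ball of radius $\ell$ around $i$. By (16), the flip probabilities $p_i^A$ converge uniformly in $x$ as $A\uparrow\mathbb Z^\nu$. The limiting rule is translation invariant, inherits the bounds of Theorem 1, and is within $K2^{-k}$ of a rule of radius $k$.

Let $Q$ be its product kernel. For every function $f$ of finitely many spins, $Q^Af\to Qf$ uniformly. Therefore

$$\mathbb E_\mu[Qf]=\lim_A\mathbb E_\mu[Q^Af]=\mathbb E_\mu[f],$$

and $\mu Q=\mu$. ∎
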